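# Meta-Learning in General-Sum Markov Games: Tractable Nash Equilibria with Task Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

In general-sum Markov games, meta-learning is known to speed up convergence to coarse correlated equilibria, which are tractable even without it. We show that it also gives access to Nash equilibria, for any number of players. If some Nash equilibrium lies within Kullback–Leibler (KL) divergence $D$ of the initial policy, then an $\varepsilon$-Nash equilibrium can be learned with $2^{O(D^2/\varepsilon^2)}\cdot\mathrm{poly}$ time and episodes. The exponent has no further dependence on the numbers of players, states or actions. If the divergence is only bounded state by state, polynomial time still reaches an error linear in the divergence. A meta-learner attains both guarantees with $D$ replaced by the average divergence of the games' most favorable equilibria from a common center. We prove matching lower bounds: the exponent is optimal under the exponential time hypothesis for PPAD, and improving the state-wise guarantee beyond a constant factor is PPAD-hard. With uniform initialization, our algorithm recovers the Lipton–Markakis–Mehta bound and improves the approximation schemes for small-probability games and strong smooth Nash equilibria.

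## 1 Introduction

Multi-agent reinforcement learning (MARL) is often applied to many related games, and one would like the work spent on early games to pay off in later ones. Gradient-based meta-learning [13] does this by learning an initial policy. Mao et al. [18] asked whether this provably accelerates MARL, and which notion of task similarity is appropriate. They obtained faster rates for Nash equilibria (NE) in zero-sum and potential games, and for coarse correlated equilibria (CCE) in general-sum games.

Those solution concepts already admit efficient algorithms. Experience would be worth much more for NE in general-sum games, where starting from scratch is prohibitive. With two players, inverse-polynomial accuracy is PPAD-hard [7]. With $N$ players and two actions each, even constant accuracy requires $2^{\Omega(N)}$ payoff queries [21].

It is not evident that a good initialization helps here. The nearby equilibrium may be degenerate, or may repel gradient dynamics. An initial policy at divergence $D$ from an NE can itself be exploitable by order $\sqrt D$. In this paper, we determine the worst-case cost of improving on it, with no assumption of stability, uniqueness or reward structure.

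**Contributions.** 1) We give a base algorithm whose NE-gap after $\widetilde O(T)$ restarts is $O(D/\sqrt{\log T})$, where $D$ is the divergence from the initialization to the closest NE (Section 3.1). Polynomial time therefore reduces the error from $\sqrt D$ to $D$, and reaches any fixed accuracy when $D$ is bounded. 2) For large state spaces, we give a polynomial-time algorithm whose gap is linear in a state-wise divergence (Section 3.2). 3) We meta-learn the initialization under similarity metrics that depend only on the games' equilibrium sets (Section 3.3). 4) We prove matching conditional lower bounds for both base algorithms (Section 4).

**Related Work.** Harris et al. [16] introduced meta-learning for equilibrium computation. They treat NE-based similarity, including the most favorable choice of equilibria, in zero-sum and related structured games. For unrestricted general-sum games, [16] and [18] target correlated solution concepts and measure similarity through the algorithm's own best responses in hindsight. Later work brought the single-game rate for these concepts to $\widetilde O(1/T)$ [4, 19]. The meta-MARL method of [25] builds on Markov potential games. Statistical rates for NE under KL regularization are studied in [6].

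Lipton, Markakis and Mehta [17] find an $\varepsilon$-NE of a two-player game with $A$ actions in time $A^{O(\log A/\varepsilon^2)}$. This is conditionally optimal for constant $\varepsilon$ [21] and, assuming also the PCP conjecture for PPAD, for vanishing $\varepsilon$ [14].

Closest to our work, Daskalakis and Papadimitriou [11] obtain time $A^{O(\log(1/\sigma)/\varepsilon^2)}$ when some NE has all probabilities at most $1/(\sigma A)$. They replace samples from the equilibrium by uniform samples, and we borrow this idea. Combined with the sampling bounds of [1], it gives an exponent of order $D\log(NA/\varepsilon)/\varepsilon^2$ in one-step games. That is smaller than ours for large $D$, but it is exponential in $1/\varepsilon$ at $D=\varepsilon$, where our algorithm is polynomial.

Our restart scheme is in the spirit of Schöning's algorithm [23]. Integrating the gradient of a multilinear function along a segment goes back to Owen [22]. Encoding satisfying assignments in equilibria is a standard technique [8].

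## 2 Preliminaries

**Markov game.** We use the episodic model of [18], with $N$ players, horizon $H$, $S$ states, a fixed initial state, and at most $A$ actions per player. Rewards and transitions depend arbitrarily on the joint action. Rewards are nonnegative, and each player's total reward in an episode is at most 1. Per-step rewards in $[0,1]$ are covered by dividing by $H$. We write $n=NHS$ and $d=nA$. Logarithms are natural.

**Policy and Nash equilibrium.** A *decision point* is a triple $j=(i,h,s)$ of a player, a step and a state. A policy $\pi=(\pi_j)_j$ assigns an action distribution to each of the $n$ decision points, so all policies are Markov and uncorrelated. Let $V_i(\pi)$ be player $i$'s expected total reward. A *deviation function* has the form
$$F(x)=V_i(\pi_i',x_{-i})-V_i(x)$$
for a player $i$ and a fixed Markov policy $\pi'_i$. We define $\operatorname{NE-gap}(\pi)=\max_F F(\pi)\in[0,1]$, and call $\pi$ an $\varepsilon$-NE if its gap is at most $\varepsilon$.

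We write $a\sim\pi$ for the deterministic policy obtained by drawing $a_j\sim\pi_j$ independently for all $j$, and $e_a$ for its vector of point masses. An episode visits each decision point at most once. Hence every deviation function is multilinear:
$$F(x)=\mathbb E_{a\sim x}F(e_a)\in[-1,1].$$
We write $\nabla_jF(x)(b)=F(e_b,x_{-j})$ for its value when action $b$ is forced at $j$.

**Feedback.** The game is unknown. A central learner selects a policy for each episode and observes the trajectory and all rewards. It uses two routines with an accuracy parameter $\zeta$.

- *Estimation* returns a number in $[-1,1]$ within $\zeta$ of $F(x)$, by averaging episodes.
- $\mathrm{Deviate}(\pi,\zeta)$ returns a deviation function $F$ with $F(\pi)\ge\operatorname{NE-gap}(\pi)-\zeta$, and an estimate in $[0,1]$ of the gap within $\zeta$.

Fixing $\pi_{-i}$ leaves player $i$ with a tabular MDP, in which a near-optimal policy can be learned in polynomial time [9]. Thus both routines use $\mathrm{poly}(d,1/\zeta,\log(1/p))$ time and episodes with failure probability $p$. We count arithmetic operations, elementary functions and random draws at unit cost. Polynomial factors may depend on the bit length of the initialization.

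**Meta-learning.** We use a total and a state-wise divergence:
$$\mathrm{KL}(\pi\|\pi')=\sum_j\mathrm{KL}(\pi_j\|\pi'_j),\qquad \mathrm{KL}_\infty(\pi\|\pi')=\sum_h\max_s\sum_i\mathrm{KL}(\pi_{i,h,s}\|\pi'_{i,h,s}).$$
The second is never larger than the first, and takes a maximum over states as in [18]. For a fixed sequence of games $\mathbb G^1,\dots,\mathbb G^K$ with common players, horizon, states and actions, our similarity metric is
$$\Delta=\min_{\pi^\circ}\sum_{k=1}^K\ \min_{\pi\in\mathrm{NE}(\mathbb G^k)}\mathrm{KL}(\pi\|\pi^\circ).$$
We define $\Delta_\infty$ in the same way with $\mathrm{KL}_\infty$. These metrics are small as soon as each game has one equilibrium near a common center. The rewards, transitions and other equilibria may be unrelated.

## 3 Meta-Learning for Nash Equilibria in General-Sum Markov Games

We first present two base algorithms with initialization-dependent guarantees, and then the meta-algorithm. Proofs are in Appendix B.

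### 3.1 Initialization-Dependent Convergence in an Individual Game

Suppose the current policy $\pi$ has a profitable deviation $F$. Every equilibrium $\pi^\star$ satisfies $F(\pi^\star)\le0$, so $F$ distinguishes $\pi$ from $\pi^\star$. Since $F$ is not convex, its gradient at $\pi$ may point the wrong way. Its average gradient along the segment from $\pi^\star$ to $\pi$ always points the right way.

By multilinearity, a *single sample* $a\sim\pi^\star$ gives an unbiased estimate of this average gradient. With a suitable distribution on the segment, the estimate has norm at most 2 in the geometry of multiplicative weights, in every dimension (Lemma 1). A learner who could sample from $\pi^\star$ would therefore finish in $O(D/\varepsilon^2)$ steps. Algorithm 1 samples from the initialization instead. Each substitution costs $D$ in KL divergence, so a run still succeeds with probability at least $\frac14e^{-O(D^2/\varepsilon^2)}$.

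---

**Algorithm 1:** Multiplicative Weights with Interpolated Gradients

**Input:** initialization $\tilde\pi$, budget $T\ge2$, accuracy $\alpha\in(0,1)$, failure probability $p\in(0,1)$.

For each $\varepsilon\in\{\alpha,2\alpha,4\alpha,\dots\}\cap(0,1]$, perform $\lceil4T\log(2/p)\rceil$ independent runs. A run starts at $\pi^1=\tilde\pi$ and repeats, for $t=1,\dots,\lceil7\sqrt{\log T}/\varepsilon\rceil+1$:

1. Obtain $F^t$ and a gap estimate from $\mathrm{Deviate}(\pi^t,\alpha/8)$.
2. Draw $a^t\sim\tilde\pi$ and $u\sim\mathrm{Unif}[0,1]$. Set $x=u^2\pi^t+(1-u^2)e_{a^t}$.
3. For all $j,b$, estimate $\nabla_jF^t(x)(b)$ within $\alpha/(32n)$. Let $g_j(b)$ be $2u$ times the estimate.
4. Set $\pi^{t+1}_j(b)\propto\pi^t_j(b)\exp(-\varepsilon g_j(b)/16)$.

**Output:** the iterate with the smallest gap estimate over all runs.

---

**Theorem 1.** *Algorithm 1 uses $T\cdot\mathrm{poly}(d,1/\alpha,\log(T/p))$ time and episodes. With probability at least $1-p$, its output satisfies*
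$$\operatorname{NE-gap}(\hat\pi)\le\min_{\pi}\left\{\operatorname{NE-gap}(\pi)+\frac{26\,\mathrm{KL}(\pi\|\tilde\pi)}{\sqrt{\log T}}\right\}+2\alpha .$$
*In particular, if some NE has $\mathrm{KL}(\pi^\star\|\tilde\pi)\le D$, an $\varepsilon$-NE can be learned with $2^{O(D^2/\varepsilon^2)}\,\mathrm{poly}(d,1/\varepsilon,\log(1/p))$ time and episodes.*

The size $A^N$ of the joint action space does not appear. The cost is polynomial whenever $D=O(\varepsilon\sqrt{\log d})$.

The theorem is also informative without meta-learning. For a two-player one-step game, uniform initialization gives $D\le2\log A$ and recovers the running time of [17]. More generally, call a distribution on $A$ actions *$\sigma$-smooth* if its entries are at most $1/(\sigma A)$. A *strong $\varepsilon$-approximate $\sigma$-smooth NE* is a profile of $\sigma$-smooth strategies from which no $\sigma$-smooth deviation gains more than $\varepsilon$. One always exists with $\varepsilon=0$ [10, Proposition 3.1].

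**Corollary 1.** *In an $N$-player one-step game with $A$ actions each, randomized time $2^{O(N^2\log^2(1/\sigma)/\varepsilon^2)}\,\mathrm{poly}(N,A,1/\varepsilon)$ suffices to find (i) an $\varepsilon$-NE, if some NE is $\sigma$-smooth, and (ii) a strong $\varepsilon$-approximate $\sigma$-smooth NE, with no assumption.*

The earlier bounds are $A^{O(\log(1/\sigma)/\varepsilon^2)}$ for (i) with two players [11], and deterministic time $A^{O(N^4\log(N/\sigma)/\varepsilon^2)}$ for (ii) [10, Theorem 5.3]. In Corollary 1, the exponent of $A$ is an absolute constant. The algorithm of [11] returns a well-supported equilibrium. The conversion in [7] gives one from ours, with $\varepsilon^{-4}$ in place of $\varepsilon^{-2}$.

### 3.2 Convergence under State-Wise Similarity

If the equilibrium moves slightly at every state, the total divergence grows with $S$. Our second algorithm handles this case. On a $\mathrm{KL}_\infty$-ball of radius $\delta$, values can vary by order $\sqrt\delta$, but they are affine up to an error of $4\delta$ (Lemma 3). Gradients can therefore be frozen at the initialization.

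---

**Algorithm 2:** Projected Descent with Frozen Gradients

**Input:** initialization $\tilde\pi$, accuracy $\alpha\in(0,1)$, failure probability $p\in(0,1)$.

For each $\delta\in\{\alpha/32,\alpha/16,\alpha/8,\dots\}\cap(0,1]$, let $B_\delta=\{\pi:\mathrm{KL}_\infty(\pi\|\tilde\pi)\le\delta\}$. Start at $\pi^1=\tilde\pi$ and repeat, for $t=1,\dots,\lceil16d^2/\alpha^2\rceil+1$:

1. Obtain $F^t$ and a gap estimate from $\mathrm{Deviate}(\pi^t,\alpha/4)$.
2. Let $g$ estimate $\nabla F^t(\tilde\pi)$ within $\alpha/(8n)$ in each entry.
3. Let $\pi^{t+1}\in B_\delta$ be within distance $\alpha^2/(24d^2)$ of the Euclidean projection of $\pi^t-\frac{\alpha}{2d}g$ onto $B_\delta$.

**Output:** the iterate with the smallest gap estimate.

---

Step 3 is an explicit convex program and can be solved in polynomial time [15].

**Theorem 2.** *Algorithm 2 uses $\mathrm{poly}(d,1/\alpha,\log(1/p))$ time and episodes. With probability at least $1-p$, its output satisfies*
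$$\operatorname{NE-gap}(\hat\pi)\le\min_\pi\big\{\operatorname{NE-gap}(\pi)+32\,\mathrm{KL}_\infty(\pi\|\tilde\pi)\big\}+2\alpha .$$

### 3.3 Sharper Convergence with Meta-Learning

The equilibria returned by a solver need not be the ones that make $\Delta$ small. We therefore select initializations by their performance, using label-efficient exponential weights [5, Chapter 6].

The base algorithm $\psi$ runs Algorithms 1 and 2, estimates both gaps within $\alpha/2$, and keeps the better output. Its total failure probability is set to $\alpha$. Let
$$M=\lceil32d/\alpha\rceil,\qquad m=\lceil\alpha^{-2}d\log M\rceil .$$
Let $\Gamma$ list the policies obtained by normalizing action weights from $\{1,\dots,M\}$ at each decision point, so that $|\Gamma|\le M^d$.

The meta-algorithm keeps a distribution $w$ on $\Gamma$, initially uniform, and a current initialization drawn from $w$. In game $k$, it runs $\psi$ from that initialization and outputs the result $\hat\pi^k$. Then, independently with probability $m/K$, it uses the game for training:

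1. For every $\tilde\pi\in\Gamma$, run $\psi$ afresh from $\tilde\pi$. Let $\hat\ell_k(\tilde\pi)$ estimate the resulting gap, with accuracy and failure probability $\alpha$.
2. Multiply $w(\tilde\pi)$ by $e^{-\alpha\hat\ell_k(\tilde\pi)}$, normalize, and redraw the current initialization.

**Theorem 3.** *For every fixed sequence of $K\ge m$ general-sum Markov games,*
$$\frac1K\sum_{k=1}^K\mathbb E\operatorname{NE-gap}(\hat\pi^k)\le\min\left\{\frac{26\,\Delta}{K\sqrt{\log T}},\ \frac{32\,\Delta_\infty}{K}\right\}+11\alpha .$$
*In expectation, $m$ games are used for training, each at a cost of at most $M^d$ extra runs of $\psi$ and gap estimates. Every other game costs $T\cdot\mathrm{poly}(d,1/\alpha,\log T)$ time and episodes.*

The expected training cost does not grow with $K$. As $K\to\infty$, the amortized cost of average gap $\varepsilon$ is thus $2^{O((\Delta/(K\varepsilon))^2)}\,\mathrm{poly}(d,1/\varepsilon)$. Some exponential one-time cost is necessary. Repeating one $N$-player game gives $\Delta=0$, and solving it once takes $2^{\Omega(N)}$ queries [21, Corollary 1.9].

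If equilibria of past games are supplied, an averaging rule like that of [18] removes the training cost.

**Proposition 1.** *Suppose an NE $\pi^{k,\star}$ is revealed after game $k$. Use the initialization $\tilde\pi^k_j(b)\propto1+\sum_{l<k}\pi^{l,\star}_j(b)$. Then*
$$\sum_k\mathrm{KL}(\pi^{k,\star}\|\tilde\pi^k)\le\min_{\pi^\circ}\sum_k\mathrm{KL}(\pi^{k,\star}\|\pi^\circ)+d\,(1+\log(K+1)).$$

## 4 Lower Bounds

Our lower bounds hold even when the game is given explicitly, with rewards and transitions computed by circuits. The exponential time hypothesis (ETH) for PPAD [2, 21] states that End-of-a-Line instances of size $\ell$ require time $2^{\widetilde\Omega(\ell)}$. We assume it for randomized algorithms. Proofs are in Appendix C.

**Theorem 4.** *Assume ETH for PPAD and fix $c\in(0,1)$. Consider one-step games given with a policy $\tilde\pi$ and the promise that some NE has $\mathrm{KL}(\pi^\star\|\tilde\pi)\le D$. No algorithm finds an $\varepsilon$-NE in time $2^{O((D/\varepsilon)^{2-c})}$ times a polynomial in the input length and $1/\varepsilon$. This holds (i) for every fixed $D>0$, and (ii) for some fixed $\varepsilon>0$.*

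Part (ii) follows from [21]. Part (i) needs a new construction, since two-player games with bounded $D$ lie outside the hard families of [14, 21]. It shows that the power $1/2$ of $\log T$ in Theorem 1 is optimal for every fixed positive divergence.

One might hope to replace $\mathrm{KL}$ by $\mathrm{KL}_\infty$ in Theorem 1. The two are the same problem for one-step games, but a second step rules this out unless PPAD has randomized polynomial-time algorithms.

**Theorem 5.** *There is an absolute constant $c>0$ such that the following is PPAD-hard for every fixed $\delta\in(0,1]$. Given a game with $H=2$, a policy $\tilde\pi$, and the promise that some NE has $\mathrm{KL}_\infty(\pi^\star\|\tilde\pi)\le\delta$, find a $c\delta$-NE.*

Theorems 2 and 5 place the boundary of tractability under state-wise similarity at $\varepsilon=\Theta(\delta)$.

## 5 Concluding Remarks

Similarity of equilibrium sets changes the complexity of learning NE in general-sum Markov games. Under total divergence $D$, the cost of adaptation is exponential only in $(D/\varepsilon)^2$. Under state-wise divergence $\delta$, polynomial time reaches accuracy of order $\delta$ and, conditionally, no better.

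Our algorithms are centralized, and we have not optimized their polynomial factors. The construction behind Theorems 4(i) and 5 uses many players, so better bounds may hold in those regimes for two players. It also remains open whether a comparable guarantee holds when players cannot share their rewards.

# Supplementary Materials

## A Technical Lemmas

For an array $g=(g_j(b))$, define the seminorm $\|g\|_\pi^2=\sum_j\mathrm{Var}_{b\sim\pi_j}\,g_j(b)$.

**Lemma 1.** *(Interpolated gradient) Let $F$ be multilinear with values in $[-1,1]$, and let $\pi,\pi^\star$ be policies. For $u\in[0,1]$ and a deterministic policy $a$, put $\bar g=2u\,\nabla F(u^2\pi+(1-u^2)e_a)$. Then $\|\bar g\|_\pi\le2$. If $u$ is uniform and $a\sim\pi^\star$ independently, then*
$$\mathbb E\langle\bar g,\pi-\pi^\star\rangle=F(\pi)-F(\pi^\star).$$

*Proof.* The entries of $\nabla F$ are multilinear and the coordinates of $a$ are independent. Hence
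$$\mathbb E_a\nabla F(\lambda\pi+(1-\lambda)e_a)=\nabla F(\lambda\pi+(1-\lambda)\pi^\star).$$
Substituting $\lambda=u^2$ gives
$$\mathbb E\langle\bar g,\pi-\pi^\star\rangle=\int_0^1\frac{\mathrm d}{\mathrm d\lambda}F(\lambda\pi+(1-\lambda)\pi^\star)\,\mathrm d\lambda=F(\pi)-F(\pi^\star).$$

For the norm bound, fix $u,a$ and let $x=u^2\pi+(1-u^2)e_a$. Since $x_j\ge u^2\pi_j$ entrywise, every vector $v$ satisfies
$$u^2\,\mathrm{Var}_{\pi_j}v\le u^2\,\mathbb E_{\pi_j}(v-\mathbb E_{x_j}v)^2\le\mathrm{Var}_{x_j}v.$$
Thus $\|\bar g\|^2_\pi\le4\|\nabla F(x)\|_x^2$.

Draw $c\sim x$ and let $Y=F(e_c)-F(x)$. Then $\nabla_jF(x)(c_j)-F(x)=\mathbb E[Y\mid c_j]$ is the orthogonal projection of $Y$ onto the mean-zero functions of $c_j$. By independence, these subspaces are mutually orthogonal. Bessel's inequality gives $\|\nabla F(x)\|_x^2\le\mathbb EY^2\le1$. ∎

**Lemma 2.** *(Change of measure) If $P(E)\ge1/2$, then $Q(E)\ge\frac14e^{-2\mathrm{KL}(P\|Q)}$.*

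*Proof.* Apply data processing to the indicator of $E$ and bound the binary entropy by $\log2$. This gives $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$. ∎

**Lemma 3.** *(Linearization) If $\mathrm{KL}_\infty(\pi\|\tilde\pi)\le\delta\le1$, then for every player $i$,*
$$|V_i(\pi)-V_i(\tilde\pi)-\langle\nabla V_i(\tilde\pi),\pi-\tilde\pi\rangle|\le4\delta.$$
*The same holds for every deviation function, with $8\delta$ in place of $4\delta$.*

*Proof.* Let $\pi^\lambda=\tilde\pi+\lambda(\pi-\tilde\pi)$ and $\phi(\lambda)=V_i(\pi^\lambda)$. Let $P_\lambda$ be the trajectory law under $\pi^\lambda$. By Taylor's formula, the quantity to be bounded is at most $\int_0^1(1-\lambda)|\phi''(\lambda)|\,\mathrm d\lambda$. For $\lambda<1$, the support of $\pi^\lambda$ equals that of $\tilde\pi$ and contains that of $\pi$. Sums over actions below range over this support.

For a visited decision point $j$ with chosen action $a_j$, put $\xi_j=(\pi_j-\tilde\pi_j)(a_j)/\pi^\lambda_j(a_j)$. Let $G\in[0,1]$ be player $i$'s total reward. Differentiating the trajectory probabilities twice gives
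$$\phi''(\lambda)=\mathbb E_\lambda\Big[G\Big(\big(\textstyle\sum_j\xi_j\big)^2-\sum_j\xi_j^2\Big)\Big].$$
Ordered by step and player, the $\xi_j$ are martingale differences. The two nonnegative terms in parentheses therefore have equal means, and
$$|\phi''(\lambda)|\le\mathbb E_\lambda\sum_j\xi_j^2=\sum_h\mathbb E_\lambda I_{h,s_h}(\lambda),\qquad I_{h,s}(\lambda):=\sum_{i',b}\frac{(\pi_{i',h,s}-\tilde\pi_{i',h,s})(b)^2}{\pi^\lambda_{i',h,s}(b)}.$$

Let $k_{h,s}=\sum_{i'}\mathrm{KL}(\pi_{i',h,s}\|\tilde\pi_{i',h,s})$ and $k_h=\max_sk_{h,s}$. We use three facts.

1. We have $\int_0^1(1-\lambda)I_{h,s}(\lambda)\,\mathrm d\lambda=k_{h,s}$. This is Taylor's formula for $\lambda\mapsto\sum_{i'}\mathrm{KL}(\pi^\lambda_{i',h,s}\|\tilde\pi_{i',h,s})$.
2. We have $\lambda(1-\lambda)I_{h,s}(\lambda)\le2k_h$. Indeed,
$$\frac{\lambda(1-\lambda)(p-q)^2}{\lambda p+(1-\lambda)q}\le\frac{(p-q)^2}{p+q}\le2(\sqrt p-\sqrt q)^2,$$
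and $\sum_b(\sqrt{p_b}-\sqrt{q_b})^2\le\mathrm{KL}(p\|q)$.
3. The chain rule and convexity give $\mathrm{KL}(P_\lambda\|P_0)\le\lambda\delta$. By Pinsker's inequality, $\mathrm{TV}(P_\lambda,P_0)\le\sqrt{\lambda\delta/2}$.

Facts 2 and 3 imply
$$(1-\lambda)\,\mathbb E_\lambda I_{h,s_h}(\lambda)\le(1-\lambda)\,\mathbb E_0I_{h,s_h}(\lambda)+k_h\sqrt{2\delta/\lambda}.$$
By Fact 1, the integral of the right side is at most $k_h(1+2\sqrt{2\delta})\le4k_h$. Summing over $h$ proves the first claim. For the second, apply the first also to $(\pi_i',\pi_{-i})$ and $(\pi_i',\tilde\pi_{-i})$, whose state-wise divergence is at most $\delta$. ∎

## B Proofs for Section 3

In Algorithms 1 and 2, we choose the failure probabilities of the routines to sum to at most $p/2$. For the analysis, replace any answer that misses its guarantee by an exact answer. The modified algorithm agrees with the real one except with probability $p/2$. We may therefore assume that all guarantees hold surely.

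### B.1 Proof of Theorem 1

The cost follows by counting calls. Let $\pi^\star$ attain the minimum in the theorem, and let $D=\mathrm{KL}(\pi^\star\|\tilde\pi)<\infty$. Fix $\varepsilon\in[\alpha,1]$, and call $\pi$ *good* if $\operatorname{NE-gap}(\pi)\le\operatorname{NE-gap}(\pi^\star)+\varepsilon$. Define an *ideal run* to be a run that continues indefinitely and draws $a^t\sim\pi^\star$ in Step 2.

**Progress of an ideal run.** Condition on the past and on $F^t$, and suppose $\pi^t$ is not good. Then
$$F^t(\pi^t)-F^t(\pi^\star)\ge\operatorname{NE-gap}(\pi^t)-\alpha/8-\operatorname{NE-gap}(\pi^\star)\ge\varepsilon-\alpha/8 .$$
The array $g$ differs from $\bar g$ of Lemma 1 by at most $\alpha/(16n)$ in each entry, and $\|\pi^t-\pi^\star\|_1\le2n$. Hence
$$\mathbb E\langle g,\pi^t-\pi^\star\rangle\ge\varepsilon-\frac\alpha4\ge\frac{3\varepsilon}4,\qquad\|g\|_{\pi^t}^2\le\Big(2+\frac1{16}\Big)^2\le5 .$$

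Put $\eta=\varepsilon/16$ and $\Phi_t=\mathrm{KL}(\pi^\star\|\pi^t)$. The update rule gives
$$\Phi_{t+1}-\Phi_t=-\eta\langle g,\pi^t-\pi^\star\rangle+\sum_j\log\mathbb E_{b\sim\pi_j^t}\,e^{-\eta(g_j(b)-\langle g_j,\pi^t_j\rangle)} .$$
Since $|g_j(b)|\le2$, each exponent has absolute value at most $1/4$. Using $e^z\le1+z+z^2$ and $\log(1+y)\le y$, the last sum is at most $\eta^2\|g\|_{\pi^t}^2$. Thus
$$\mathbb E[\Phi_t-\Phi_{t+1}]\ge\frac{3\varepsilon^2}{64}-\frac{5\varepsilon^2}{256}\ge\frac{\varepsilon^2}{40}.$$

Let $\tau$ be the index of the first good iterate. Summing over $t<\tau$, with $\Phi_1=D$ and $\Phi_t\ge0$, yields $\mathbb E[\tau-1]\le40D/\varepsilon^2$. Set $L=\lfloor80D/\varepsilon^2\rfloor$. By Markov's inequality, the event $E=\{\tau\le L+1\}$ has probability at least $1/2$ in an ideal run.

**Passing to a real run.** The event $E$ is determined by $a^1,\dots,a^L$ and by independent randomness that has the same law in ideal and real runs. The divergence between the two laws of $(a^1,\dots,a^L)$ is $LD\le80D^2/\varepsilon^2$. By Lemma 2, a real run of length at least $L+1$ contains a good iterate with probability at least
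$$\tfrac14\exp(-160D^2/\varepsilon^2).\tag{1}$$

**Choosing $\varepsilon$.** If $26D/\sqrt{\log T}>1$, the claim is trivial. Otherwise, let $\varepsilon$ be the smallest grid value that is at least $13D/\sqrt{\log T}$. It exists and satisfies $\varepsilon\le\max\{\alpha,26D/\sqrt{\log T}\}$.

For this value, $L\le7\sqrt{\log T}/\varepsilon$, so the runs are long enough, and (1) is at least $1/(4T)$. Some run therefore contains a good iterate except with probability $p/2$. Selecting by estimated gap loses at most $\alpha/4$, which proves the bound. For the last assertion, take $\alpha=\varepsilon/4$ and $T=\max\{2,e^{(52D/\varepsilon)^2}\}$. ∎

### B.2 Proof of Corollary 1

A $\sigma$-smooth profile has divergence at most $N\log(1/\sigma)$ from the uniform profile. This proves (i).

For (ii), initialize uniformly and define the gap using only $\sigma$-smooth deviations. Deviate is then implemented by estimating the payoff of each action and filling the best actions up to the cap $1/(\sigma A)$. After Step 4, replace each $\pi_j^{t+1}$ by its KL projection onto the $\sigma$-smooth distributions. This projection is $b\mapsto\min\{1/(\sigma A),z\pi^{t+1}_j(b)\}$ for a normalizing constant $z$.

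Take an exact strong smooth NE as $\pi^\star$. By the Pythagorean inequality for KL projections, the extra step does not increase $\Phi_t$. The proof of Theorem 1 applies unchanged, and all iterates are $\sigma$-smooth. ∎

### B.3 Proof of Theorem 2

Let $\pi^\star$ attain the minimum, and let $D_\infty=\mathrm{KL}_\infty(\pi^\star\|\tilde\pi)$. We may assume $32D_\infty\le1$. Take the smallest grid value $\delta\ge D_\infty$. Then $\pi^\star$ lies in the convex set $B_\delta$, and $16\delta\le32D_\infty+\alpha/2$.

Suppose $\operatorname{NE-gap}(\pi^t)>\operatorname{NE-gap}(\pi^\star)+16\delta+\alpha$. Applying Lemma 3 at both $\pi^t$ and $\pi^\star$ gives
$$\langle g,\pi^t-\pi^\star\rangle\ge F^t(\pi^t)-F^t(\pi^\star)-16\delta-\alpha/4\ge\alpha/2 .$$
Since $\|g\|_2^2\le d$, the gradient step and exact projection reduce the squared distance to $\pi^\star$ by at least
$$\frac{\alpha^2}{2d}-\frac{\alpha^2}{4d}=\frac{\alpha^2}{4d}.$$
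The policy space has diameter at most $\sqrt{2n}$. Inexact projection therefore adds at most $2\sqrt{2n}\,\alpha^2/(24d^2)\le\alpha^2/(8d)$.

The initial squared distance is at most $2d$, so the supposition fails for one of the first $\lceil16d^2/\alpha^2\rceil+1$ iterates. Selecting by estimated gap loses at most $\alpha/2$. The output has gap at most $\operatorname{NE-gap}(\pi^\star)+32D_\infty+2\alpha$. ∎

### B.4 Proof of Theorem 3

Let $\ell_k(\tilde\pi)$ be the expected gap of $\psi$ on $\mathbb G^k$ from $\tilde\pi$. By Theorems 1 and 2, every NE $\pi$ of $\mathbb G^k$ satisfies
$$\ell_k(\tilde\pi)\le\min\Big\{\frac{26\,\mathrm{KL}(\pi\|\tilde\pi)}{\sqrt{\log T}},\ 32\,\mathrm{KL}_\infty(\pi\|\tilde\pi)\Big\}+4\alpha .$$
Here $2\alpha$ comes from the theorems, $\alpha$ from the final comparison, and $\alpha$ from the failure probability.

Given a center $\pi^\circ$, the weights $\max\{1,\lceil M\pi^\circ_j(b)\rceil\}$ define a policy $\tilde\pi^\circ\in\Gamma$ with $\tilde\pi^\circ\ge\pi^\circ/(1+A/M)$ entrywise. Replacing $\pi^\circ$ by $\tilde\pi^\circ$ increases either divergence by at most $d/M\le\alpha/32$. Also $26/\sqrt{\log T}\le32$. Writing $\Lambda$ for the minimum in the theorem, we obtain $\tilde\pi^\circ\in\Gamma$ with
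$$\frac1K\sum_k\ell_k(\tilde\pi^\circ)\le\Lambda+5\alpha.\tag{2}$$

For the analysis, generate $\hat\ell_k$ for every $k$, independently. Then $|\mathbb E\hat\ell_k-\ell_k|\le2\alpha$ entrywise. Let $Z_k$ indicate a training game, and let $w_k$ be the distribution before game $k$. The regret bound for exponential weights with losses in $[0,1]$ [5, Theorem 2.2] gives
$$\sum_kZ_k\big(\langle w_k,\hat\ell_k\rangle-\hat\ell_k(\tilde\pi^\circ)\big)\le\frac{d\log M}{\alpha}+\frac\alpha8\sum_kZ_k .$$
The variables $Z_k$, $w_k$ and $\hat\ell_k$ are independent. Taking expectations and dividing by $m$ yields
$$\frac1K\sum_k\big(\mathbb E\langle w_k,\ell_k\rangle-\ell_k(\tilde\pi^\circ)\big)\le\alpha+\frac\alpha8+4\alpha\le6\alpha .$$
Conditionally on $w_k$, the current initialization has law $w_k$. Hence $\mathbb E\operatorname{NE-gap}(\hat\pi^k)=\mathbb E\langle w_k,\ell_k\rangle$. Adding (2) proves the bound, and the cost statements follow from the construction. ∎

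### B.5 Proof of Proposition 1

This is the usual analysis of Laplace's rule, with fractional counts. Fix a decision point $j$ with $A'\le A$ actions. Write $p_k=\pi_j^{k,\star}$ and $c_k=\sum_{l\le k}p_l$. Since $p_k(b)\le1$,
$$\sum_kp_k(b)\log(1+c_{k-1}(b))\ge\int_0^{c_K(b)}\log x\,\mathrm dx=c_K(b)\log c_K(b)-c_K(b).$$
The normalizers satisfy
$$\sum_k\log(k-1+A')=\log K!+\log\binom{K+A'-1}{A'-1}\le K\log K-K+1+A'\log(K+1).$$
Subtracting, the total cross-entropy of the predictions is at most
$$-\sum_bc_K(b)\log\frac{c_K(b)}K+1+A'\log(K+1).$$
The first term is the least total cross-entropy of a fixed distribution. Subtract the entropies of the $p_k$ and sum over $j$. ∎

## C Proofs for Section 4

### C.1 The Construction

Fix an End-of-a-Line instance of size $\ell$. We use two known encodings, both computable in polynomial time.

**(E1)** There is a two-action polymatrix game with payoffs in $[0,1]$ whose $\varepsilon_0$-NE can be decoded into solutions in polynomial time. Here $\varepsilon_0>0$ is an absolute constant [20].

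**(E2)** There is a satisfiable 3CNF formula with $R=\ell\cdot\mathrm{polylog}\,\ell$ literal occurrences, such that any assignment violating at most a fraction $\theta$ of the clauses can be decoded into a solution in polynomial time. Here $\theta\in(0,1)$ is an absolute constant.

Statement (E2) follows from quasilinear assignment testers [3, 12]. Such a tester maps a circuit of size $s$ to $s\cdot\mathrm{polylog}\,s$ constant-size constraints on its inputs and auxiliary variables. Accepted inputs extend to satisfying assignments. An input at relative distance $\gamma$ from every accepted input violates an $\Omega(\gamma)$ fraction of the constraints under every extension.

Apply the tester to the circuit that accepts $(y,z)$ when $y$ is a solution and $z$ is its encoding under the code of [24]. This code has linear-size encoding circuits and corrects a constant fraction of errors in polynomial time. The circuit is satisfiable because a solution always exists. Few violated constraints force $z$ to be close to the encoding of a solution, which can then be recovered. Conversion to 3CNF loses only constant factors.

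**Witnesses and tests.** For each occurrence $v\in[R]$, there are two independent decisions $a_v,b_v\in\{\pm1\}$, with means $x_v,y_v$. They are made by *witness players*, whose rewards are zero. A *test* is an inequality $\mathbb E\chi(a,b)\le\beta$ with $|\chi|,|\beta|\le1$. For a rational $\rho\in(0,1/2]$, we always include the following tests:

- **(L1)** $\pm x_v\le\rho$ and $\pm y_v\le\rho$ for every $v$.
- **(L2)** $(x_v+x_{v'})/2\le0$ whenever $v,v'$ are occurrences of opposite literals.
- **(L3)** $-(x_v+x_{v'}+x_{v''})/3\le\rho/3$ for every clause $(v,v',v'')$.

Fix a satisfying assignment. The *planted* witness sets $x_v=y_v=\rho$ on true occurrences and $x_v=y_v=-\rho$ on false ones. It passes (L1)–(L3), and will also pass the tests added below.

**Auditors and fallback players.** Each test belongs to an *auditor*, who either passes or selects one of its tests at the first step. We will arrange that selecting $(\chi,\beta)$ instead of passing changes that auditor's value by exactly
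$$(\mathbb E\chi-\beta)/20.\tag{3}$$
At the same step, *fallback players* play the game (E1). They receive its payoffs if some auditor selects a test, and zero otherwise.

In $\tilde\pi$, auditors pass and all other players act uniformly. Let $\pi^\star$ agree with $\tilde\pi$ except that it uses the planted witness. Then $\pi^\star$ is an NE: no test is profitable, and the witness and fallback players are indifferent. Each of the $2R$ witness decisions has divergence at most $\rho^2$ from uniform, since KL is at most the chi-squared divergence.

**Lemma 4.** *In any $\varepsilon$-NE with $\varepsilon\le\varepsilon_0/2$, either the fallback strategies form an $\varepsilon_0$-NE of (E1), or every test holds within $\nu:=40\varepsilon$.*

*Proof.* Suppose a test is violated by more than $40\varepsilon$. By (3), it beats passing by more than $2\varepsilon$, so its auditor passes with probability less than $1/2$. The fallback players' expected payoffs are then those of (E1), multiplied by a common factor greater than $1/2$. Their strategies thus form a $2\varepsilon$-NE of (E1). ∎

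Call an occurrence $v$ *firm* if $|x_v|>\rho/2$.

**Lemma 5.** *Suppose (L1)–(L3) hold within $\nu\le\rho/8$. Then one can efficiently find an assignment satisfying every clause whose three occurrences are firm. Moreover, $x_vy_v\le9\rho^2/16$ whenever $v$ is not firm.*

*Proof.* Make a literal true if one of its occurrences has $x_v>\rho/2$. By (L2), no two opposite literals are both made true. Set the remaining variables arbitrarily. If a clause had three occurrences below $-\rho/2$, it would violate (L3) by more than $\rho/6>\nu$. The last claim follows from $|x_v|\le\rho/2$ and $|y_v|\le9\rho/8$. ∎

### C.2 Proof of Theorem 4

For (ii), Rubinstein [21, Theorem 1.2] shows under ETH for PPAD that, for some constant $\varepsilon$, two-player games with $A$ actions require time $A^{\log^{1-o(1)}A}$. With uniform initialization, the promise holds for $D=2\log A$. Time $2^{O(D^{2-c})}\mathrm{poly}(A)$ would contradict his bound.

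For (i), we may assume $D\le1$ and that $R$ is large. Use a one-step game with $2R$ witness players and one auditor. The auditor receives $1/2$ for passing and $1/2+(\chi-\beta)/20$ for selecting a test, so (3) holds. Choose $\rho$ with $D/8\le R\rho^2\le D/2$. Then $\mathrm{KL}(\pi^\star\|\tilde\pi)\le D$.

Let $q=\lceil\sqrt R\rceil$ and $\lambda=R\rho^2/q$. Note that $\lambda\le\rho$ and $\lambda\le1/(2q)$. With $\mathrm i$ the imaginary unit, define the multilinear polynomial
$$W(z)=\operatorname{Im}\prod_{v=1}^R\Big(1+\frac{\mathrm i z_v}{q}\Big).$$
On $\{\pm1\}^R$, it is rational, computable in polynomial time, and bounded in absolute value by $(1+q^{-2})^{R/2}<2$. Add the test
$$\chi=-\tfrac12W(a_1b_1,\dots,a_Rb_R),\qquad\beta=-\tfrac12W(\rho^2,\dots,\rho^2).$$
By independence, $\mathbb E\chi=-W(z)/2$, where $z_v=x_vy_v$. The planted witness passes with equality.

Set $\kappa=\theta/42$ and $\varepsilon=\kappa\lambda/40$, which is at most $\varepsilon_0/2$ for large $R$. Consider any $\varepsilon$-NE. By Lemma 4, either (E1) yields a solution, or all tests hold within $\nu=\kappa\lambda\le\kappa\rho\le\rho/8$.

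In the second case, (L1) gives $|z_v|\le(1+3\kappa)\rho^2$. Hence $s:=\sum_v|z_v|/q\le2\lambda\le1/q$. Expanding the product,
$$\Big|W(z)-\frac1q\sum_vz_v\Big|\le\sum_{k\ge3}\frac{s^k}{k!}\le s^3\le\frac{2\lambda}{q^2}.$$
The same estimate holds at $(\rho^2,\dots,\rho^2)$. Once $q^2\ge4/\kappa$, the added test implies
$$\frac1q\sum_vz_v\ge\lambda-2\kappa\lambda-\frac{4\lambda}{q^2}\ge(1-3\kappa)\lambda .$$
Thus the average of the $z_v$ is at least $(1-3\kappa)\rho^2$. If a fraction $f$ of the occurrences are not firm, Lemma 5 gives
$$(1-f)(1+3\kappa)+\tfrac9{16}f\ge1-3\kappa,$$
so $f\le14\kappa$. At most a fraction $3f\le\theta$ of the clauses contain such an occurrence. Lemma 5 and (E2) now yield a solution.

The game has a description of size $\mathrm{poly}(\ell)$, and $(D/\varepsilon)^2=O(R)=\ell\cdot\mathrm{polylog}\,\ell$. The hypothesized algorithm would solve End-of-a-Line in time $2^{\widetilde O(\ell^{1-c/2})}$, contradicting ETH for PPAD. ∎

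### C.3 Proof of Theorem 5

The second step has states $v\in[R]$ and a sink. Two witness players choose $a_v$ and $b_v$ at state $v$. Choose $\rho$ with $\delta/8\le\rho^2\le\delta/4$. Then $\mathrm{KL}_\infty(\pi^\star\|\tilde\pi)\le2\rho^2\le\delta$.

Add the tests $-x_vy_v\le-\rho^2$ for all $v$, which the planted witness passes. Each test now averages one of the five signals $a,-a,b,-b,-ab$ over a set of at most three states. Use five auditors, one per signal, and give each test to the auditor of its signal.

At the first step, an auditor receives $1/4$ for passing and $1/4-\beta/20$ for selecting a test with threshold $\beta$. The transition picks one of the five auditors uniformly at random. If that auditor passed, the game moves to the sink. Otherwise, it moves to a uniform state in the set of the selected test.

At the second step, an auditor whose signal takes the value $\xi$ receives $(1+\xi)/4$. In the sink, it receives $1/4$. All total rewards lie in $[0,1]$. An auditor's choice affects the transition only when it is picked, so (3) holds whatever the other auditors do.

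Let $c=\min\{\varepsilon_0/2,1/1280\}$, and consider any $c\delta$-NE. By Lemma 4, either (E1) yields a solution, or all tests hold within
$$\nu=40c\delta\le\rho^2/4\le\rho/8.$$
In the second case, $x_vy_v\ge3\rho^2/4$ for every $v$. By Lemma 5, every occurrence is firm and we obtain a satisfying assignment. By (E2), this also yields a solution. ∎
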